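\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Proposition}{\bf Proposition}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Short Proof of Event-Triggered Global Robust Practical Output Regulation for a Class of Nonlinear Systems in Output Feedback Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Liu and Huang on event-triggered global robust practical output regulation of nonlinear systems in output feedback form. The relative degree is arbitrary, and the hypotheses are theirs: a neutrally stable linear exosystem, a polynomial steady-state input, a positive high-frequency gain, input-to-state stable inverse dynamics with a locally quadratic lower bound on the decay rate, and uncertainties in known compact sets. The proof has three steps. First, we write the closed loop as a stable subsystem coupled to a chain of integrators. Second, we generate all gains from the first one by a single formula. Third, we add half the largest squared virtual control error to a storage function of the stable subsystem, and differentiate once. This replaces the recursive construction of Lyapunov functions. The control law and the event-triggered mechanism keep their original form, the gains do not depend on the required accuracy, and Zeno behavior is excluded. Finally, we write out the gains for the hyper-chaotic Lorenz system.
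\end{abstract}

\section{Introduction}

Robust output regulation asks for a feedback law under which an uncertain plant tracks references and rejects disturbances produced by an exosystem. For nonlinear plants, the usual route to a global solution is to attach an internal model and then stabilize the resulting augmented system \cite{Huang,HuangChen}. For systems in output feedback form, this was carried out with the help of an observer in \cite{XuHuang}.

In event-triggered control, measurements are sampled only when a sampling error reaches a threshold. One must then prove both stability and the absence of Zeno behavior, that is, of infinitely many samples in finite time. Reference \cite{Tabuada} treated state feedback under an input-to-state stability (ISS) hypothesis. References \cite{LiuJiang,Zhu} treated stabilization with unmeasured dynamics by small-gain arguments. Liu and Huang solved the event-triggered global robust practical output regulation problem for relative degree one in \cite{LH17}, and for output feedback systems of any relative degree $r$ in \cite[Theorem 3.1]{LH18}. Among recent works, \cite{WGB} regulates the same class of plants by a continuous-time backstepping law, and \cite{SchaaBerger} gives an event-triggered funnel controller for first-order plants. Neither covers the theorem of \cite{LH18}, and we know of no proof of it other than the original one.

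That proof builds $r$ Lyapunov functions in turn. The first comes from a lemma in an earlier paper. Each later one requires a change of supply rate for the whole subsystem treated so far, together with a splitting of the new nonlinear terms. The function that weighs the sampling errors in the event-triggered mechanism is accumulated along the way.

In this paper, we prove the same theorem, under the same Assumptions \ref{A1}--\ref{A3} and \ref{A4}, without that construction. The proof is simpler in three respects. First, the $r$ virtual control errors enter the Lyapunov function only through their maximum. One estimate therefore serves for all of them, and the supply rate is changed just once, for the inverse dynamics of the plant. Second, the gains are given by the formula $\rho_{i+1}=K((s\rho_i)')^4$, and the weight on the sampling errors is given by the last gain. The only induction left in the stability analysis is a one-line scalar bound. Third, the preliminary coordinate changes are all obtained from one linear recursion. Apart from textbook facts, the only result used without proof is the standard construction of the linear internal model, which is needed to state the theorem.

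Several ingredients are borrowed. The structure of the controller, the form of the event-triggered mechanism, the coordinates and the argument against Zeno behavior are those of \cite{LH18}, which builds on \cite{XuHuang}. The change of supply rate is due to Sontag and Teel \cite{SontagTeel}. Lyapunov functions defined as maxima are familiar from small-gain theory and the designs based on it \cite{JMW,LJH}, and nested virtual controls with ISS gains below the identity are used in \cite{Zhu}. Bounding the derivatives of virtual controls inductively, instead of cancelling them, is common in prescribed performance and funnel control \cite{BR,BLR}. Our contribution is to show that one unweighted maximum, with explicit gains, handles the whole chain and the sampling errors together.

Section \ref{PF} states the problem and reduces the closed loop. Section \ref{MR} proves the theorem, Section \ref{EX} works out an example, and Section \ref{CO} concludes. The reduction and one technical lemma are proved in the appendix.

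{\bf Notation.} $\col(\cdot)$ stacks vectors, and $\|\cdot\|$ is the Euclidean norm. $\mathcal P$ is the set of even, everywhere convergent power series in one real variable with nonnegative coefficients and constant term at least $1$. Each $\rho\in\mathcal P$ is smooth, at least $1$, and nondecreasing on $[0,\infty)$. The set $\mathcal P$ is closed under products and under $\rho\mapsto(s\rho)'$, and $(s\rho)'\ge\rho$.

\section{Problem Formulation and Preliminaries}\label{PF}

The plant and the exosystem are
\begin{equation}\label{plant}
\begin{split}
\dot z&=f(z,y,v,w),\qquad y=x_1,\\
\dot x_i&=g_i(z,y,v,w)+x_{i+1},\quad i=1,\dots,r,\qquad x_{r+1}:=b(w)u,\\
\dot v&=Sv,\qquad e=y-q(v,w).
\end{split}
\end{equation}
Here $r\ge1$, the plant state consists of $z\in\mathbb R^{n_z}$ and $x=\col(x_1,\dots,x_r)\in\mathbb R^r$, the input $u$ and the error $e$ are scalar, and $w$ is an unknown constant vector. All functions are smooth, $b(w)>0$, and $f$, $g_i$, $q$ vanish when their arguments other than $w$ do. Put $\mu=\col(v,w)$.

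The controller has states $\eta$ and $\hat\xi$, and samples at times $0=t_0<t_1<\cdots$. On $[t_k,t_{k+1})$ the sampling errors are
\[
\tilde e=e(t_k)-e,\qquad \tilde\eta=\eta(t_k)-\eta,\qquad \tilde\xi=\hat\xi(t_k)-\hat\xi,\qquad \tilde\chi=\col(\tilde\eta,\tilde e).
\]
A control law is \emph{admissible} if $u$ depends only on the latest samples of $e,\eta,\hat\xi$, and the controller dynamics depend only on the controller state and these samples. An event-triggered mechanism is \emph{admissible} if $t_{k+1}$ is the first time after $t_k$ at which a fixed function of $(\tilde\eta,\tilde\xi,\tilde e,\hat\xi,e)$ reaches a positive threshold. If there is no such time, then $t_{k+1}=\infty$.

\begin{Problem}\label{Prob}
Let $\epsilon>0$ and compact sets $\mathbb V$, $\mathbb W$ be given. Find an admissible control law and event-triggered mechanism with the following property. Whenever $w\in\mathbb W$ and $v(t)\in\mathbb V$ for all $t\ge0$, every closed-loop solution $x_c=\col(z,x,\eta,\hat\xi)$ is defined and bounded on $[0,\infty)$, and $\limsup_{t\to\infty}|e(t)|\le\epsilon$.
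\end{Problem}

From now on $\Omega=\mathbb V\times\mathbb W$ is fixed and $\mu(t)\in\Omega$. The following assumptions are those of \cite{LH18}.

\begin{Assumption}\label{A1}
$S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.
\end{Assumption}

\begin{Assumption}\label{A2}
The equation $\frac{\partial\mathbf z}{\partial v}Sv=f(\mathbf z,q(v,w),v,w)$ has a global smooth solution $\mathbf z(v,w)$ with $\mathbf z(0,w)=0$.
\end{Assumption}

The steady states of $x$ and $u$ are then
\[
\mathbf x_1=q,\qquad \mathbf x_{i+1}=\frac{\partial\mathbf x_i}{\partial v}Sv-g_i(\mathbf z,q,v,w)\quad(i=1,\dots,r),\qquad \mathbf u=\mathbf x_{r+1}/b(w).
\]

\begin{Assumption}\label{A3}
$\mathbf u(v,w)$ is polynomial in $v$, with $w$-dependent coefficients.
\end{Assumption}

We recall the linear internal model \cite{Huang,Nikiforov}. Under these assumptions, all signals $\mathbf u(v(t),w)$ satisfy one linear differential equation with constant coefficients, of some order $n$, whose characteristic roots are distinct and lie on the imaginary axis. Let $\Phi$ be its companion matrix and $\Gamma=[1\ 0\ \cdots\ 0]$. Choose any controllable pair $M\in\mathbb R^{n\times n}$, $N\in\mathbb R^n$ with $M$ Hurwitz. The unique solution $T$ of $T\Phi-MT=N\Gamma$ is nonsingular. With $\Psi=\Gamma T^{-1}$, the smooth function $\theta(\mu)=T\col(\mathbf u,\dot{\mathbf u},\dots,\mathbf u^{(n-1)})$ satisfies
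\begin{equation}\label{theta}
\dot\theta=M\theta+N\mathbf u,\qquad \mathbf u=\Psi\theta.
\end{equation}

Choose any $\lambda=\col(\lambda_1,\dots,\lambda_r)$ such that $A_o=A_c-\lambda[1\ 0\ \cdots\ 0]$ is Hurwitz, where $A_c\in\mathbb R^{r\times r}$ has ones on the superdiagonal and zeros elsewhere. Let $B=\col(0,\dots,0,1)$. As in \cite{LH18}, the control law on $[t_k,t_{k+1})$ is
\begin{equation}\label{ctrl}
u=\bar u+\Psi\eta(t_k),\qquad
\dot{\hat\xi}=A_o\hat\xi+\lambda e(t_k)+B\bar u,\qquad
\dot\eta=M\eta+Nu,
\end{equation}
with a piecewise constant $\bar u$ to be chosen. We write $\hat\xi_{r+1}:=\bar u$.

Let $g=\col(g_1,\dots,g_r)$ and $\bar z=z-\mathbf z$, and put
\begin{align*}
\bar f(\bar z,e,\mu)&=f(\bar z+\mathbf z,e+q,v,w)-f(\mathbf z,q,v,w),\\
\bar g(\bar z,e,\mu)&=g(\bar z+\mathbf z,e+q,v,w)-g(\mathbf z,q,v,w),\qquad
p=\col(e,\bar g,\tilde\chi).
\end{align*}
For a vector $a$, the symbol $O(a)$ denotes a term of norm at most $C\|a\|$, where $C$ depends only on \eqref{plant}, $\Omega$, $M$, $N$, $\Psi$ and $\lambda$. In particular, $C$ does not depend on $\bar u$ or on the sampling times.

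\begin{Proposition}\label{Prop}
Under Assumptions \ref{A1}--\ref{A3}, there are a Hurwitz matrix $H$, independent of $\mu$, and a smooth function $\zeta=\zeta(x,\eta,\hat\xi,\mu)\in\mathbb R^{n+r}$ such that, between sampling times, all solutions of \eqref{plant} and \eqref{ctrl} satisfy
\begin{gather}
\dot{\bar z}=\bar f(\bar z,e,\mu),\qquad \dot\zeta=H\zeta+O(p),\label{stable}\\
\dot e=b(w)\hat\xi_2+O(\col(\zeta,p)),\qquad
\dot{\hat\xi}_i=\hat\xi_{i+1}+O(\col(\zeta,p)),\quad i=2,\dots,r.\label{chain}
\end{gather}
Moreover, $x_c$ is bounded whenever $\bar z$, $\zeta$, $e$ and $\hat\xi_i$, $2\le i\le r$, are bounded.
\end{Proposition}

The proof is a linear computation and is given in Appendix A.

\section{Main Result}\label{MR}

The last hypothesis of \cite{LH18} concerns the inverse dynamics.

\begin{Assumption}\label{A4}
For each compact $\Omega$, there are a $\mathcal C^1$ function $V_0$, class $\mathcal K_\infty$ functions $\underline\alpha_0,\bar\alpha_0,\alpha_0$ with $\limsup_{s\to0^+}s^2/\alpha_0(s)<\infty$, and a smooth positive definite function $\gamma_0$ such that
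\[
\underline\alpha_0(\|\bar z\|)\le V_0(\bar z)\le\bar\alpha_0(\|\bar z\|),\qquad
\frac{\partial V_0}{\partial\bar z}\bar f(\bar z,e,\mu)\le-\alpha_0(\|\bar z\|)+\gamma_0(e)
\]
for all $\bar z$, $e$ and $\mu\in\Omega$.
\end{Assumption}

One change of supply rate (Lemma \ref{LemW} in Appendix B) gives a $\mathcal C^1$, positive definite, radially unbounded function $W(\bar z,\zeta)$, a function $\phi\in\mathcal P$ and a constant $c$ such that, along \eqref{stable},
\begin{equation}\label{W}
\dot W\le-\|\bar z\|^2-\|\zeta\|^2-\|\bar g\|^2+c\big(\phi(e)e^2+\|\tilde\chi\|^2\big).
\end{equation}
Fix any such $W$, $\phi$ and $c$. Increase $c$ so that $1/c\le b(w)\le c$ on $\mathbb W$ and each $O$-term in \eqref{chain} has modulus at most $c\|\col(\zeta,p)\|$. In particular, $c\ge1$. None of these choices involves $\bar u$ or the sampling times.

We can now write down the whole design. Take any $K\ge17r^2c^3$ and set
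\begin{equation}\label{gains}
\rho_1=K\phi,\qquad \vartheta_i(s)=-\rho_i(s)s,\qquad \rho_{i+1}=K(\vartheta_i')^4,\qquad
\pi_r(\tilde\chi)=\rho_r(\|\tilde\chi\|)\|\tilde\chi\|^2.
\end{equation}
The functions $\rho_i$ and $-\vartheta_i'$ belong to $\mathcal P$, and $\rho_i\ge K>4$. The function $\pi_r$ is positive definite, and it is smooth because $\rho_r$ is a power series in $s^2$. Define the virtual control errors and the input by
\begin{equation}\label{law}
\check\xi_1=e,\qquad \check\xi_{i+1}=\hat\xi_{i+1}-\vartheta_i(\check\xi_i)\quad(1\le i<r),\qquad
\bar u=\vartheta_r(\check\xi_r(t_k)).
\end{equation}
With $\tilde\vartheta_r=\bar u-\vartheta_r(\check\xi_r)$, $\sigma\in[0,1]$ and $\delta>0$, the event-triggered mechanism is
\begin{equation}\label{trig}
t_{k+1}=\inf\big\{t>t_k:\ \tilde\vartheta_r^2+\pi_r(\tilde\chi)-\sigma^2\rho_r(\check\xi_r)\check\xi_r^2\ge\delta^2\big\}.
\end{equation}
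It is admissible, since $\check\xi_r$ is a function of $(e,\hat\xi)$ and $\check\xi_r(t_k)$ is the same function of $(e+\tilde e,\hat\xi+\tilde\xi)$.

Between sampling times, the closed loop is a smooth differential equation. The expression tested in \eqref{trig} is continuous there and nonpositive at $t_k$, so $t_{k+1}>t_k$. Solving interval by interval gives a unique solution on a maximal interval $[0,T_M)$, with finitely many sampling times in each compact subinterval.

Our Lyapunov function is
\[
U(X)=W(\bar z,\zeta)+\tfrac12m^2,\qquad m=\max_{1\le i\le r}|\check\xi_i|,\qquad X=\col(\bar z,\zeta,\check\xi_1,\dots,\check\xi_r).
\]
It is locally Lipschitz, positive definite and radially unbounded.

\begin{Lemma}\label{LemU}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A4}, every solution of \eqref{plant}, \eqref{ctrl} and \eqref{gains}--\eqref{trig} satisfies
\begin{equation}\label{U}
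\dot U\le-\frac{\|X\|^2}{2r}+2c\delta^2\qquad\text{for almost all }t\in[0,T_M).
\end{equation}
\end{Lemma}

\begin{Proof}
Put $\check\xi_{r+1}=\tilde\vartheta_r$, so that $\hat\xi_{i+1}=\vartheta_i(\check\xi_i)+\check\xi_{i+1}$ for all $i\le r$. Let
\[
d=\big(\|\bar z\|^2+\|\zeta\|^2+\|\bar g\|^2+2m^2+\delta^2\big)^{1/2}.
\]

{\bf Step 1: the sampling errors.} By \eqref{trig}, at all times
\[
\check\xi_{r+1}^2+\rho_r(\|\tilde\chi\|)\|\tilde\chi\|^2\le\rho_r(m)m^2+\delta^2.
\]
It follows that
\begin{equation}\label{errs}
\|\tilde\chi\|^2\le m^2+\delta^2,\qquad |\check\xi_{i+1}|\le\tfrac12\rho_i(m)m+\delta\quad(i=1,\dots,r).
\end{equation}
Indeed, if $\|\tilde\chi\|>m$, then $\|\tilde\chi\|^2-m^2\le\rho_r(m)(\|\tilde\chi\|^2-m^2)\le\delta^2$. For the second bound, use $\rho_i\ge4$ together with $|\check\xi_{i+1}|\le m$ for $i<r$ and $|\check\xi_{r+1}|\le\sqrt{\rho_r(m)}\,m+\delta$. Since $|e|\le m$, the first bound and \eqref{W} give
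\begin{equation}\label{W2}
\|\col(\zeta,p)\|\le d,\qquad \dot W\le-d^2+4c\,\phi(m)m^2+2c\delta^2.
\end{equation}

{\bf Step 2: the chain.} Let $b_1=b(w)$ and $b_i=1$ for $i\ge2$. Put
\[
h_i=\dot{\check\xi}_i-b_i\hat\xi_{i+1},\qquad \omega_i=\sqrt{\rho_i(m)/K}\qquad(i=1,\dots,r).
\]
By \eqref{gains},
\begin{equation}\label{omega}
1\le\omega_i\le\rho_i(m)\le|\vartheta_i'(m)|=\sqrt{\omega_{i+1}}\qquad(i<r).
\end{equation}
In particular, $\omega_i^2\ge\omega_1^2=\phi(m)\ge1$ for all $i\le r$. We claim that
\begin{equation}\label{h}
|h_i|\le(3i-2)c\,\omega_id\qquad(i=1,\dots,r).
\end{equation}
For $i=1$, this follows from \eqref{chain} and \eqref{W2}. For $i<r$, we have $|\hat\xi_{i+1}|\le\rho_i(m)m+m\le2\rho_i(m)d$ and
\[
h_{i+1}=(\dot{\hat\xi}_{i+1}-\hat\xi_{i+2})-\vartheta_i'(\check\xi_i)(b_i\hat\xi_{i+1}+h_i).
\]
So the claim for $i$, with \eqref{chain}, \eqref{W2} and \eqref{omega}, gives the claim for $i+1$:
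\[
|h_{i+1}|\le cd+|\vartheta_i'(m)|\big(2\rho_i(m)+(3i-2)\omega_i\big)cd\le(3i+1)c\,\omega_{i+1}d.
\]

{\bf Step 3: the largest error.} The function $t\mapsto m^2$ is locally Lipschitz, hence differentiable almost everywhere. Take a point of differentiability that is not a sampling time, and an index $i\le r$ with $|\check\xi_i|=m$ at that point. The nonnegative function $m^2-\check\xi_i^2$ vanishes there, and so does its derivative. Using \eqref{errs}, \eqref{h} and $\delta\le\omega_id$, and then Young's inequality, we obtain
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\frac{m^2}{2}
&=b_i\big(-\rho_i(m)m^2+\check\xi_i\check\xi_{i+1}\big)+\check\xi_ih_i\\
&\le-\frac{K}{2c}\,\omega_i^2m^2+3rc\,\omega_imd\\
&\le-\Big(\frac K{2c}-\frac{9r^2c^2}2\Big)\omega_i^2m^2+\frac{d^2}2
\ \le\ -4c\,\phi(m)m^2+\frac{d^2}2.
\end{align*}
Adding \eqref{W2} gives $\dot U\le-d^2/2+2c\delta^2$. Since $\|X\|^2\le rd^2$, this proves \eqref{U}.
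\end{Proof}

\begin{Remark}
The term $h_i$ depends nonlinearly on the earlier errors, and it grows with the earlier gains. With a sum of squares, the earlier part of the Lyapunov function has to absorb it, which is why that part is rescaled at every stage in \cite{LH18}. With the maximum, the $i$th equation matters only when $|\check\xi_i|=m$. All the earlier errors are then bounded by the variable on which $\rho_i$ acts, so the Lyapunov function never has to be modified.
\end{Remark}

Proposition \ref{Prop} and Lemma \ref{LemU} now give the theorem.

\begin{Theorem}\label{Thm}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A4} hold for \eqref{plant}, let $\mathbb V$ and $\mathbb W$ be compact, and let $\sigma\in[0,1]$. Apply the control law
\begin{equation}\label{final}
\begin{split}
u(t)&=-\rho_r(\check\xi_r(t_k))\check\xi_r(t_k)+\Psi\eta(t_k),\\
\dot{\hat\xi}(t)&=A_o\hat\xi(t)+\lambda e(t_k)+B\big(u(t)-\Psi\eta(t_k)\big),\\
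\dot\eta(t)&=M\eta(t)+Nu(t),\qquad t\in[t_k,t_{k+1}),
\end{split}
\end{equation}
with the functions \eqref{gains} and the event-triggered mechanism \eqref{trig}. Consider solutions with $\mu(t)\in\mathbb V\times\mathbb W$ and arbitrary $x_c(0)$.
\begin{enumerate}
\item For every $\delta>0$, each solution is defined and bounded on $[0,\infty)$. Its inter-event times have a positive lower bound, which may depend on the solution.
\item For every $\epsilon>0$, there is $\delta>0$ such that all solutions satisfy $|e(t)|\le\|X(t)\|\le\epsilon$ for all sufficiently large $t$.
\end{enumerate}
In particular, this design solves Problem \ref{Prob}.
\end{Theorem}

\begin{Proof}
Let $\ell(\delta)=\max\{U(X):\|X\|^2\le6rc\delta^2\}$. By Lemma \ref{LemU}, $\dot U\le-c\delta^2$ at almost all times at which $U>\ell(\delta)$. Since $U(X(t))$ is locally Lipschitz,
\begin{equation}\label{decay}
U(X(t))\le\max\{\ell(\delta),\ U(X(0))-c\delta^2t\},\qquad t\in[0,T_M).
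\end{equation}
Thus $X$ is bounded. By \eqref{law} and Proposition \ref{Prop}, so is $x_c$. The samples and the derivatives of $e$, $\eta$ and $\hat\xi$ are then bounded as well.

The quantity $\tilde\vartheta_r^2+\pi_r(\tilde\chi)$ is a smooth function of $(e,\eta,\hat\xi)$ and its latest sample. Between sampling times, its derivative is therefore bounded by some $L>0$ independent of $k$. It vanishes at $t_k$ and must reach at least $\delta^2$ to trigger the next sample. Hence $t_{k+1}-t_k\ge\delta^2/L$. If $T_M$ were finite, there would be a last sampling time. After it, $x_c$ would be a bounded solution of a smooth differential equation, and could be continued past $T_M$. So $T_M=\infty$, which proves 1).

By \eqref{decay}, $U(X(t))\le\ell(\delta)$ for all large $t$. The function $U$ is continuous, positive definite, radially unbounded, and independent of $\delta$ and $\mu$. Hence $\ell(\delta)\to0$ as $\delta\to0$, and for small $\delta$ the set $\{U\le\ell(\delta)\}$ lies in the ball $\|X\|\le\epsilon$. This proves 2).
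\end{Proof}

\begin{Remark}\label{RemStrength}
Theorem 3.1 of \cite{LH18} asserts that \eqref{final} and \eqref{trig} solve Problem \ref{Prob} for suitable smooth positive $\rho_i$, positive definite $\pi_r$ and $\sigma\in(0,1)$, with only $\delta$ depending on $\epsilon$. Theorem \ref{Thm} contains this statement, because the functions \eqref{gains} do not depend on $\epsilon$, $\delta$ or $\sigma$. They need not coincide with the functions produced by the recursion in \cite{LH18}. Note also that the proof uses the hypotheses only for $w\in\mathbb W$.
\end{Remark}

\section{An Example}\label{EX}

We take the hyper-chaotic Lorenz system used in \cite{LH18}, for which $r=2$:
\begin{align*}
\dot z_1&=a_1z_1+a_2x_1, & \dot z_2&=a_3z_2+z_1x_1,\\
\dot x_1&=x_2+a_4z_1+a_5x_1-z_1z_2, & \dot x_2&=bu+a_6z_1.
\end{align*}
The exosystem is $\dot v_1=v_2$, $\dot v_2=-v_1$, and $e=x_1-v_1$. The parameters range over a compact set on which $a_1<0$, $a_3<0$ and $b>0$. On this set, $\mathbf z_1$ is linear in $v$, $\mathbf z_2$ is quadratic, and $\mathbf u$ has degree at most three. The error dynamics and coupling terms are
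\begin{align*}
\dot{\bar z}_1&=a_1\bar z_1+a_2e,\qquad \dot{\bar z}_2=a_3\bar z_2+\bar z_1(e+v_1)+\mathbf z_1e,\\
\bar g&=\col\big(a_4\bar z_1+a_5e-\bar z_1\bar z_2-\mathbf z_2\bar z_1-\mathbf z_1\bar z_2,\ a_6\bar z_1\big).
\end{align*}

Let $Z_1=\bar z_1^2+\bar z_1^8$ and $Z_2=\bar z_2^2+\bar z_2^4$. Young's inequality gives constants $l_1,l_2>0$ such that, for $\mu\in\Omega$,
\begin{gather*}
\dot Z_1\le-l_1Z_1+l_2(e^2+e^8),\qquad \dot Z_2\le-l_1Z_2+l_2(Z_1+e^2+e^8),\\
\|\bar z\|^2+\|\bar g\|^2\le l_2(Z_1+Z_2+e^2).
\end{gather*}
So a positive linear combination $W_0$ of $Z_1$ and $Z_2$ satisfies $\dot W_0\le-\|\bar z\|^2-\|\bar g\|^2+l_3(1+e^6)e^2$ for some $l_3>0$. Thus all the assumptions hold on the parameter set, which suffices by Remark \ref{RemStrength}. The last paragraph of the proof of Lemma \ref{LemW} gives \eqref{W} with $\phi(s)=1+s^6$. For every sufficiently large $K$, Theorem \ref{Thm} therefore applies with
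\[
\check\xi_2=\hat\xi_2+K(1+e^6)e,\qquad \rho_2(s)=K^5(1+7s^6)^4.
\]
The simulation in \cite{LH18} uses a quadratic $\rho_2$. Formula \eqref{gains} is chosen to keep the proof short, and we make no claim that it gives small gains or few samples.

\section{Conclusion}\label{CO}

In this paper, we have reproved the event-triggered regulation theorem of \cite{LH18} under its original assumptions. Measuring the virtual control errors by their maximum reduces the stability analysis to one change of supply rate, one scalar induction and one differential inequality. It also gives all the gains and the event-triggered mechanism in terms of one function and one constant. A natural next question is how far these gains can be lowered within the same argument.

\appendix

\subsection{Proof of Proposition \ref{Prop}}

\begin{Proof}
The equation for $\bar z$ follows from Assumption \ref{A2}. Write $b=b(w)$ and put $\bar x_i=(x_i-\mathbf x_i)/b$ for $i\le r+1$. Then
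\[
\bar x_1=e/b,\qquad \dot{\bar x}_i=\bar x_{i+1}+O(p)\quad(i\le r),\qquad \bar x_{r+1}=u-\Psi\theta.
\]
Define
\[
\psi_1=0,\qquad \psi_{i+1}=M\psi_i+N\bar x_i\quad(i\le r+1).
\]
Then $\dot\psi_i=\psi_{i+1}+O(p)$ for $i\le r+1$. For $i=1$, this holds because $\psi_2=Ne/b$, and it passes from $i$ to $i+1$ by differentiating the recursion.

Set $\bar\eta=\eta-\theta-\psi_{r+1}$ and $\xi_i=\bar x_i-\Psi\psi_i$ for $i\le r+1$. By \eqref{theta} and \eqref{ctrl},
\begin{gather*}
\dot{\bar\eta}=M(\eta-\theta)+N\bar x_{r+1}-\psi_{r+2}+O(p)=M\bar\eta+O(p),\\
\xi_1=e/b,\qquad \dot\xi_i=\xi_{i+1}+O(p)\quad(i\le r),\\
\xi_{r+1}=u-\Psi\eta+\Psi\bar\eta=\bar u+\Psi\tilde\eta+\Psi\bar\eta.
\end{gather*}
Let $\bar\xi_i=\xi_i-\hat\xi_i$ for $i\le r+1$, so that $\bar\xi_{r+1}=\Psi\bar\eta+O(p)$. Since $e(t_k)-\xi_1=O(p)$, the observer reads
\begin{equation}\label{obs}
\dot{\hat\xi}_i=\hat\xi_{i+1}+\lambda_i(e(t_k)-\hat\xi_1)=\hat\xi_{i+1}+\lambda_i\bar\xi_1+O(p)\qquad(i\le r).
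\end{equation}
Subtracting gives $\dot{\bar\xi}_i=\bar\xi_{i+1}-\lambda_i\bar\xi_1+O(p)$ for $i\le r$. Thus \eqref{stable} holds with
\[
\zeta=\col(\bar\eta,\bar\xi_1,\dots,\bar\xi_r),\qquad H=\begin{bmatrix}M&0\\B\Psi&A_o\end{bmatrix}.
\]
The matrix $H$ is Hurwitz, and $\zeta$ does not involve $u$. Equation \eqref{chain} follows from \eqref{obs} and $\dot e=b\hat\xi_2+b\bar\xi_2+O(p)$. This includes the case $r=1$.

Finally, suppose that the quantities listed in the proposition are bounded. Then so are $z$, $\hat\xi_1=e/b-\bar\xi_1$ and $\xi_1,\dots,\xi_r$. The map $(\bar x_1,\dots,\bar x_r)\mapsto(\xi_1,\dots,\xi_r)$ is given by a constant triangular matrix with unit diagonal. Hence $x$, $\psi_{r+1}$ and $\eta=\bar\eta+\theta+\psi_{r+1}$ are bounded too.
\end{Proof}

\subsection{One Technical Lemma}

The argument below is the change of supply rate of \cite{SontagTeel}, written out for completeness.

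\begin{Lemma}\label{LemW}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A4}, there are a $\mathcal C^1$, positive definite, radially unbounded function $W(\bar z,\zeta)$, a function $\phi\in\mathcal P$ and a constant $c$ such that \eqref{W} holds along \eqref{stable} for $\mu\in\Omega$.
\end{Lemma}

\begin{Proof}
We use the classical fact that a function $F$ of one real variable that is bounded on bounded sets has a majorant in $\mathcal P$. To see this, let $F_j=\sup_{|s|\le j+1}|F(s)|$ and take
\[
1+F_1+\sum_{j\ge2}\Big(\frac{s}{j-1}\Big)^{2k_j},
\]
with increasing integers $k_j\ge j$ such that $(j/(j-1))^{2k_j}\ge F_j$.

Since $\bar g$ is smooth and $\bar g(0,0,\mu)=0$, there is $\Delta\in\mathcal P$ such that $\|\bar z\|^2+\|\bar g\|^2\le\Delta(s)s^2$ for $s=\max\{\|\bar z\|,|e|\}$ and $\mu\in\Omega$. Hence
\[
\|\bar z\|^2+\|\bar g\|^2\le\Delta(\|\bar z\|)\|\bar z\|^2+\Delta(e)e^2.
\]
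Since $s^2/\alpha_0(s)$ is bounded on bounded subsets of $(0,\infty)$, there is $\kappa\in\mathcal P$ such that $\kappa(\underline\alpha_0(s))\alpha_0(s)\ge2\Delta(s)s^2$ for $s\ge0$. Put
\[
W_0(\bar z)=\int_0^{V_0(\bar z)}\kappa(s)\,\mathrm ds,\qquad \beta(e)=\bar\alpha_0\big(\alpha_0^{-1}(2\gamma_0(e))\big).
\]
Either $\gamma_0(e)\le\frac12\alpha_0(\|\bar z\|)$ or $V_0\le\beta(e)$. In both cases,
\[
\dot W_0\le-\tfrac12\kappa(V_0)\alpha_0(\|\bar z\|)+\kappa(\beta(e))\gamma_0(e)
\le-\|\bar z\|^2-\|\bar g\|^2+\phi(e)e^2,
\]
where $\phi\in\mathcal P$ majorizes $\Delta(e)+\kappa(\beta(e))\gamma_0(e)/e^2$ for $e\ne0$. Such a $\phi$ exists because $\gamma_0$ is smooth and $\gamma_0(0)=\gamma_0'(0)=0$.

Let $Q>0$ solve $H^TQ+QH=-2I$. By \eqref{stable} and Young's inequality, there is $c_1\ge0$ such that
\[
\frac{\mathrm d}{\mathrm dt}\zeta^TQ\zeta\le-\|\zeta\|^2+c_1\big(e^2+\|\bar g\|^2+\|\tilde\chi\|^2\big).
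\]
Then $W=(1+c_1)W_0+\zeta^TQ\zeta$ has the required properties, with $c=1+2c_1$.
\end{Proof}

\end{document}
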